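# MCMC-SAEM without Truncation: A Decision-Aware Analysis with Stability Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

MCMC-SAEM is a standard algorithm for fitting latent variable models whose posterior cannot be sampled exactly. Its convergence theory either assumes that the iterates stay in a compact set, or enforces this with restarts that are omitted in practice. We study when the unmodified algorithm is stable. We treat its running sufficient statistic as a critic, and measure the error of this critic with a *decision-aware* dual Bregman loss. This gives a pathwise improvement inequality with no smoothness or variance constants. We use it to prove almost sure stability and convergence, from almost every initialization, for curved exponential families with a suitably integrable likelihood. The Markov kernels only need a spectral gap, which may vanish at a controlled rate as the likelihood decreases. They need not be continuous in the parameter. A one-dimensional Gaussian example shows that the algorithm can diverge when the gap vanishes faster, even with smooth reversible kernels. Finally, we verify our conditions for the usual sampler in nonlinear mixed-effects models.

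## 1 Introduction

The expectation-maximization (EM) algorithm requires the posterior mean of a sufficient statistic, which is often intractable. Stochastic approximation EM (SAEM) [9] replaces this mean by a running average over posterior samples. MCMC-SAEM [16] replaces each sample by one transition of a Markov chain that targets the current posterior. It is the version used by mixed-effects software such as Monolix, NONMEM and saemix.

The main obstacle in its analysis is *stability*. A poor parameter can slow down the chain, and a slow chain can push the parameter further away. The original analyses [9, 16] assume compactness or truncate the iterates. Allassonnière et al. [1] handle unbounded latent variables by restarting the algorithm whenever it leaves a growing compact set [3]. This device is regarded as unnecessary in practice [2, 17]. However, the recent convergence theorem of Gruffaz et al. [12] for the unmodified algorithm still holds only on the event that the iterates are bounded. To our knowledge, it has remained open whether truncation can be removed, and under which conditions.

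We approach this question with an idea from reinforcement learning. Vaswani et al. [22] lower-bound the improvement of an actor by a surrogate minus a dual Bregman divergence, which measures the error of the critic. The error is thus charged in the geometry of the problem, and not through a variance multiplied by a smoothness constant. For stability this matters, because both of these quantities can blow up outside compact sets. Our contributions are as follows.

**Joint objective for the parameter and the statistic**: In Sec. 3.1, we identify the decision-aware loss for SAEM. In Sec. 3.2, we smooth the resulting joint objective. Up to a second-order term, one iteration then increases it by the critic loss minus a log-likelihood ratio, both scaled by the step-size (Prop. 1).

**Handling Markovian noise without the Poisson equation**: In Sec. 3.3, we give an explicit measure that the kernels preserve, and that the parameter update inflates by a factor of at most $(1-\gamma)^{-d}$ (Prop. 2). Here $\gamma$ is the step-size and $d$ is the dimension of the statistic. This controls log-likelihood ratios along the trajectory using only a spectral gap (Prop. 3).

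**Theoretical guarantees**: Let $u$ denote the sub-optimality in log-likelihood. For step-sizes of order $t^{-a}$, we prove stability and convergence if the gap is at least of order $(1+u)^{-r}$ with $0\le r<\frac1{1-a}-3$ (Prop. 4). We show that divergence is possible for every $r>\frac1{1-a}$ (Prop. 5). For step-sizes of order $1/t$, a gap of order $e^{-\beta u}$ suffices when $\beta$ is small, and does not suffice when $\beta$ is large.

**Instantiating the guarantees**: In Sec. 5, we use step-sizes of order $1/t$. We show that a fixed number of parallel chains handles any value of $\beta$, and apply this to mixed-effects models with arbitrary bounded individual likelihoods.

## 2 Problem Formulation

The data are fixed, and the latent variable $z$ lies in a standard Borel space with a $\sigma$-finite measure $\nu$. The complete-data density, multiplied by an optional prior, is $\exp Q(S(z),\theta)$, where $S(z)\in\mathbb R^d$ and
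$$Q(s,\theta):=\langle s,\phi(\theta)\rangle-\psi(\theta).$$
Let $B(x):=\log\int e^{\langle x,S\rangle}d\nu$, and assume that $\phi$ takes values in $\operatorname{int}\operatorname{dom}B$. The log-likelihood and the posterior are
$$J(\theta)=B(\phi(\theta))-\psi(\theta),\qquad q_\theta(dz)=e^{Q(S(z),\theta)-J(\theta)}\,\nu(dz).$$

Let $\mathcal S$ be the interior of the convex hull of the support of $S$ under $\nu$. After restricting to an affine hull, it is non-empty. After changing $S$ on a null set, $S$ takes values in its closure. The M-step is a measurable map $\hat\theta$ on $\mathcal S$ such that $\hat\theta(s)$ maximizes $Q(s,\cdot)$. We write
$$\eta(s):=\phi(\hat\theta(s)),\quad G(s):=Q(s,\hat\theta(s)),\quad J(s):=J(\hat\theta(s)),\quad q_s:=q_{\hat\theta(s)}.$$
The mean field is $h(s):=\nabla B(\eta(s))-s$, and its zeros give the fixed points of EM. If the parameter set is open and $\phi,\psi$ are differentiable, then $\nabla_\theta J(\hat\theta(s))=\nabla\phi(\hat\theta(s))^{\mathsf T}h(s)$.

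Finally, $P_s$ is a Markov kernel that leaves $q_s$ invariant and is measurable in $s$. The step-sizes are $\gamma_t=\bar\gamma\,(t+t_0)^{-a}\le\frac12$, with $\bar\gamma,t_0>0$ and $a\in(0,1]$.

> **Algorithm 1: MCMC-SAEM without truncation**
>
> **Input**: $s_0\in\mathcal S$, $z_0$. Set $\theta_0=\hat\theta(s_0)$.
>
> **For** $t=0,1,2,\dots$
> 1. Draw $z_{t+1}\sim P_{s_t}(z_t,\cdot)$.
> 2. Set $s_{t+1}=(1-\gamma_t)s_t+\gamma_tS(z_{t+1})$. (Critic update)
> 3. Set $\theta_{t+1}=\hat\theta(s_{t+1})$. (Actor update)

**Assumptions:** We use the following conditions.

**(A1)** $J^*:=\sup_sJ(s)<\infty$, and $\int_{\mathcal S}e^{J(s)}N(s)^\varepsilon ds<\infty$ for some $\varepsilon\in(0,1]$, where $N(s):=e^{J^*-J(s)}+\|s\|+|G(s)|$.

**(A2)** There is a non-increasing $\rho:[0,\infty)\to(0,1]$ such that, for all $s\in\mathcal S$ and $f\in L^2(q_s)$,
$$\operatorname{Var}_{q_s}(P_sf)\le\big(1-\rho(J^*-J(s))\big)\operatorname{Var}_{q_s}(f).$$

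**(A3)** Each level set $\mathcal K_u:=\{s\in\mathcal S:J^*-J(s)\le u\}$ is bounded. On $\mathcal K_u$, the map $\eta$ is uniformly continuous and takes values in a compact subset of $\operatorname{int}\operatorname{dom}B$.

Assumption (A1) asks for slightly more than integrability of the likelihood as a function of $s$. Assumption (A2) is a spectral gap condition and does not require reversibility. Assumption (A3) is a form of the continuity and level-set conditions used for deterministic EM. It concerns the model and not the iterates.

## 3 Methodology

We derive the joint objective in Sec. 3.1, adapt it to single-sample updates in Sec. 3.2, and handle the Markovian noise in Sec. 3.3. The proofs are in App. B.

### 3.1 A decision-aware loss for SAEM

The Bregman Fenchel-Young inequality of Vaswani et al. [22] states that, for a mirror map $\Phi$, an error $\delta$ and a trade-off parameter $c>0$,
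$$\langle\delta,x'-x\rangle\ge-\tfrac1c\big[D_\Phi(x',x)+D_{\Phi^*}(\nabla\Phi(x)-c\delta,\nabla\Phi(x))\big].$$
In SAEM, $s$ estimates $\nabla B(x)$ at $x=\phi(\theta)$, so the error is $\delta=\nabla B(x)-s$. With $x'=\phi(\theta')$, we have the identity
$$J(\theta')-J(\theta)=Q(s,\theta')-Q(s,\theta)+\langle\delta,x'-x\rangle+D_B(x',x).$$
Choosing $\Phi=B$ and $c=1$ cancels the movement term, and gives
$$J(\theta')-J(\theta)\ge\underbrace{Q(s,\theta')-Q(s,\theta)}_{\text{actor surrogate}}-\underbrace{D_{B^*}(s,\nabla B(x))}_{\text{critic loss}}.$$
At $\theta=\hat\theta(s)$, the critic loss and the joint objective are
$$\mathcal L(s):=B(\eta(s))+B^*(s)-\langle\eta(s),s\rangle\ge0,\qquad F(s):=J(s)-\mathcal L(s)=G(s)-B^*(s).$$
The function $F$ is also the free energy of Neal and Hinton [21], written in terms of the statistic.

### 3.2 Generalizing the bound to single-sample updates

One sample can move $s$ to a region where $B^*$ has very large curvature, so a Taylor expansion of $F$ does not give a global bound. Instead, we correct $F$ by a volume term. For $s\in\mathcal S$ and $k\ge1$, define
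$$D_s(x):=B(x)+B^*(s)-\langle x,s\rangle,\qquad v_k(s):=\log\int_{\mathbb R^d}e^{-kD_s(x)}dx.$$

**Proposition 1.** *Let $\gamma\in(0,\frac12]$ and $k=\frac1\gamma-1$. There is a measurable $m(s,z)>0$ with $\int m(s,z)\,q_s(dz)=1$ such that, for all $s\in\mathcal S$, all $z$, and $s'=(1-\gamma)s+\gamma S(z)$,*
$$F(s')-\gamma v_k(s')\ge F(s)-\gamma v_k(s)+\gamma\mathcal L(s)-\gamma\log m(s,z)-2d\gamma^2.$$

The inequality is deterministic, and its only constant is the dimension. The function $m$ is the likelihood ratio between a mixture of posteriors and the current posterior. The proof uses the shrinking argument that Blum and Kalai [7] gave for universal portfolios.

### 3.3 A reference measure for the Markovian noise

With exact sampling, products of the ratios $m$ form a martingale. This fails under MCMC, and we replace it with the following property. Under (A1), define the probability measure
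$$\mu(ds,dz)\propto e^{J(s)}\,ds\,q_s(dz),$$
and let $A_t:=-d\sum_{i<t}\log(1-\gamma_i)$.

**Proposition 2.** *Let $T_t(s,z):=((1-\gamma_t)s+\gamma_tS(z),\,z)$. For every measurable $g\ge0$,*
$$\int g\circ T_t\,d\mu\le(1-\gamma_t)^{-d}\int g\,d\mu.$$
*Consequently, if $(s_0,z_0)\sim\mu$, the laws of $(s_t,z_t)$ and $(s_t,z_{t+1})$ are bounded above by $e^{A_t}\mu$.*

The reason is that *the M-step never decreases the complete-data likelihood of the current sample*. Tracking a measure through alternating kernel moves and parameter changes is in the spirit of Jarzynski's identity [13].

Prop. 2 uses no mixing. Adding (A2) gives the required control of the noise. Define
$$\Lambda_t:=A_t+3\log(t+2),\qquad\delta_j:=\frac{2\gamma_{2^j}\,\Lambda_{2^{j+1}}(\Lambda_{2^{j+1}}+2)}{\rho(\Lambda_{2^{j+1}}/\varepsilon)}.$$

**Proposition 3.** *Assume (A1), (A2) and $(s_0,z_0)\sim\mu$. Let $m_t>0$ be measurable functions with $\int m_t(s,z)\,q_s(dz)\le1$ for all $s$. Almost surely, $\log N(s_t)\le\Lambda_t/\varepsilon$ for all large $t$. Moreover, almost surely, for all large $j$ and every integer interval $I\subset[2^j,2^{j+1})$,*
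$$\sum_{t\in I}\gamma_t\log m_t(s_t,z_{t+1})\le\delta_j.$$

The proof follows the operator method for Chernoff bounds for Markov chains with a fixed target [11, 19, 20]. Prop. 2 allows us to use this method when the target is driven by the chain itself.

## 4 Theoretical Guarantees

We prove stability and convergence in Sec. 4.1, and show in Sec. 4.2 that a quantitative condition on the gap is needed. The proofs are in App. C.

### 4.1 Stability and convergence of Algorithm 1

Consider the following two regimes, where $c_0>0$ is arbitrary.

**(R1)** $a<1$ and $\rho(u)\ge c_0(1+u)^{-r}$, with $0\le r<\frac1{1-a}-3$.

**(R2)** $a=1$ and $\rho(u)\ge c_0e^{-\beta u}$, with $0\le\beta<\frac{\varepsilon}{d\bar\gamma+3}$.

**Proposition 4.** *Assume (A1) and (A2). For $(\mathrm{Lebesgue}\otimes\nu)$-almost every $(s_0,z_0)$, the following statements hold with probability one.*

*(a) Under (R1) or (R2), $\inf_tJ(\theta_t)>-\infty$ and $\sum_t\gamma_t\mathcal L(s_t)<\infty$.*

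*(b) If (A3) also holds, then $(s_t)$ stays in a compact subset of $\mathcal S$, $J(\theta_t)$ converges, and $h(s_t)\to0$. Every limit point of $(s_t)$ is a zero of $h$.*

*(c) If (R1) is relaxed to $0\le r<\frac1{1-a}-2$, then $\sum_{t<T}\gamma_t\mathcal L(s_t)\big/\sum_{t<T}\gamma_t\to0$.*

Part (b) proves the compactness that is assumed in [12, 16]. If the gap is bounded below, parts (a) and (b) allow every $a\in(\frac23,1]$, and part (c) gives convergence on average for the remaining $a>\frac12$. We exclude a null set of initializations because (A2) says nothing about the kernels on null sets. It suffices to draw $(s_0,z_0)$ from any density.

Unlike [1, 3, 10, 17], Prop. 4 involves no restarts, and unlike Andrieu and Vihola [5], it involves no projections. There are general stability criteria for unprojected Markovian stochastic approximation. Those of Andrieu et al. [4] require compatible drift inequalities for the chain and the parameter. Those of Borkar et al. [8] require Lipschitz conditions, a stable ODE at infinity and a strong drift condition. The finite-time analyses in [12, 14] require global smoothness and a uniformly bounded, Lipschitz solution of the Poisson equation. We need none of these conditions, but we do use the structure of EM. Kunstner et al. [18] used Bregman divergences to remove smoothness from the analysis of deterministic EM.

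### 4.2 Necessity of a condition on the gap

The truncated algorithm is analyzed under conditions on the kernels that are local in the parameter. The next example shows that local smoothness and ergodicity do not make Algorithm 1 stable.

**Proposition 5.** *Consider the model $z\sim\mathcal N(\theta,2)$, $y\mid z\sim\mathcal N(z,2)$ with observation $y=0$, which satisfies (A1) and (A3). Let either*

- *$a<1$ and $\rho(u)=\frac14(1+u)^{-r}$ with $r>\frac1{1-a}$, or*
- *$a=1$ and $\rho(u)=\frac14e^{-\beta u}$ with $\beta\ge72(1+12/\bar\gamma)$.*

*There are reversible kernels that satisfy (A2), have smooth transition densities and holding probabilities, and are uniformly ergodic over each compact set of parameters, for which $\mathbb P(\theta_t\to\infty)\ge\frac12$ from a non-empty open set of initializations.*

In this model, $J$ is a strongly concave quadratic and EM halves $\theta$ at every iteration. The failure is therefore caused by the kernels. Loss of ergodicity is a known source of instability for general controlled chains [4], and Prop. 5 shows that it affects SAEM itself. Together, Props. 4 and 5 show that *the admissible decay of the gap is polynomial for $a<1$ and exponential for $a=1$*. For $a>\frac23$, they locate the critical polynomial exponent in $[\frac1{1-a}-3,\frac1{1-a}]$.

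## 5 Instantiating the guarantees

We now take $a=1$, and consider parallel chains (Sec. 5.1) and mixed-effects models (Sec. 5.2). The proofs are in App. D.

### 5.1 Parallel chains

Implementations often run $R$ chains that move independently given the parameter, and use the average of their statistics in the critic update.

**Proposition 6.** *Let $a=1$. Assume $J^*<\infty$, (A3), and (A2) with $\rho(u)\ge c_0e^{-\beta u}$ for some $\beta\ge0$. Assume also that $\|s\|+|G(s)|\le Ce^{\kappa(J^*-J(s))}$ for some $C,\kappa>0$. If*
$$R>\max\{2\kappa d,\ 2\beta(d\bar\gamma+3)\},$$
*then the conclusions of Prop. 4(a) and (b) hold for the algorithm with $R$ chains.*

Hence, the likelihood may decay like any power of $\|s\|+|G(s)|$, and the gap may decay like any power of the likelihood. The number of chains does not grow with time.

### 5.2 Nonlinear mixed-effects models

Let $z_1,\dots,z_n\in\mathbb R^p$ be independent $\mathcal N(\alpha,\Omega)$ random effects, with $\theta=(\alpha,\Omega)$. The data of individual $i$ have likelihood $g_i(z_i)$, where $g_i\ge0$ is bounded, measurable and not almost everywhere zero. We use the conjugate prior
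$$(\det\Omega)^{-b/2}\exp\big(-\tfrac\lambda2\alpha^{\mathsf T}\Omega^{-1}\alpha-\tfrac12\operatorname{tr}(\Psi\Omega^{-1})\big),\qquad b,\lambda>0,\ \Psi\succ0.$$
The statistic $S(z)=(\sum_iz_i,\sum_iz_iz_i^{\mathsf T})$ has dimension $d=p(p+3)/2$ and is unbounded in general. The kernel first updates each $z_i$ by a Metropolis-Hastings step with the independent proposal $\mathcal N(\alpha,\Omega)$. It then applies any other $q_s$-invariant moves, such as random-walk steps.

**Proposition 7.** *Let $a=1$, and let $n_0$ be the number of Lebesgue-integrable functions among $g_1,\dots,g_n$. If*
$$R\,(b+n_0)>\max\{4d,\ 2d\bar\gamma+6\},$$
*then the conclusions of Prop. 4(a) and (b) hold for the algorithm with $R$ chains.*

No smoothness or log-concavity of $g_i$ is needed. For example, with scalar random effects and $\gamma_t=1/(t+2)$, one chain suffices as soon as ten individuals have an integrable likelihood.

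## 6 Discussion

We showed that MCMC-SAEM is stable without truncation when its spectral gap does not vanish too quickly, and that it can diverge otherwise. The decision-aware loss reduces all of the noise to a likelihood ratio, which can be controlled globally.

Our results leave some cases open. We do not determine the exact critical values of $r$ and $\beta$. For $a\in(\frac12,\frac23]$, we prove convergence on average but not stability. The mixed-effects result needs step-sizes of order $1/t$. Finally, the proofs allow the kernel to depend on $(t,s_t)$, but not on further memory such as past acceptance rates.

---

# Supplementary material

## Organization of the Appendix

- A: Definitions
- B: Proofs for Sec. 3
- C: Proofs for Sec. 4
- D: Proofs for Sec. 5

## A Definitions

We write $q(f):=\int f\,dq$. The letters $c$ and $C$ denote positive constants that may change between lines.

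- **[Conjugate].** $B^*(s):=\sup_x\{\langle x,s\rangle-B(x)\}$.

- **[Bregman divergences].** $D_B(x',x):=B(x')-B(x)-\langle\nabla B(x),x'-x\rangle$, and
$$D_{B^*}(s,\nabla B(x)):=B^*(s)-B^*(\nabla B(x))-\langle x,s-\nabla B(x)\rangle=D_s(x).$$

- **[Exponential families].** The following facts are standard [6]. The function $B$ is convex and lower semicontinuous. On $\operatorname{int}\operatorname{dom}B$, it is smooth and $\nabla B$ takes values in $\mathcal S$. Moreover, $\operatorname{int}\operatorname{dom}B^*=\mathcal S$, so $B^*$ is continuous on $\mathcal S$.

- **[Volume term].** Suppose the closed ball of radius $\delta$ around $s$ lies in $\mathcal S$. The Fenchel-Young inequality at $s+\delta x/\|x\|$ gives $D_s(x)\ge\delta\|x\|-C$. The constants can be chosen uniformly over compact subsets of $\mathcal S$. Hence $D_s$ attains its minimum value $0$, $v_k(s)$ is finite and non-increasing in $k$, and $v_1$ is bounded above on compact subsets of $\mathcal S$.

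## B Proofs for Sec. 3

### B.1 Proof of Proposition 1

Write $S=S(z)$ and $\eta=\eta(s)$. Since $\gamma<1$, we have $s'\in\mathcal S$. Define
$$m(s,z):=e^{B(\eta)-\langle\eta,S\rangle}\int e^{\langle x,S\rangle-B(x)}\,e^{-kD_s(x)-v_k(s)}\,dx.$$
For $x\in\operatorname{dom}B$, the function $e^{\langle x,S\rangle-B(x)}$ is a probability density with respect to $\nu$. Thus $q_s(m(s,\cdot))=1$ by Tonelli's theorem.

Since $(k+1)s'=ks+S$,
$$(k+1)D_{s'}(x)=kD_s(x)+B(x)-\langle x,S\rangle+(k+1)B^*(s')-kB^*(s).$$
We negate, exponentiate and integrate over $x$. Using $\langle\eta,S\rangle-B(\eta)=\langle\eta,S-s\rangle+B^*(s)-\mathcal L(s)$, we obtain
$$v_{k+1}(s')=v_k(s)+\log m(s,z)-\mathcal L(s)+\langle\eta,S-s\rangle-(k+1)[B^*(s')-B^*(s)].$$
By the definition of the M-step, $G(s')\ge Q(s',\hat\theta(s))=G(s)+\gamma\langle\eta,S-s\rangle$. Since $F=G-B^*$,
$$v_{k+1}(s')\le v_k(s)+\log m(s,z)-\mathcal L(s)+(k+1)[F(s')-F(s)].\tag{1}$$

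Let $\hat x$ minimize $D_{s'}$. By convexity, $(k+1)D_{s'}((1-\gamma)x+\gamma\hat x)\le kD_{s'}(x)$. A change of variables gives
$$v_{k+1}(s')\ge v_k(s')+d\log(1-\gamma)\ge v_k(s')-2d\gamma.$$
Combining this with (1) and multiplying by $\gamma=1/(k+1)$ proves the claim. ∎

### B.2 Proof of Proposition 2

With respect to $ds\,\nu(dz)$, the density of $\mu$ is proportional to $e^{\ell(s,z)}$, where $\ell(s,z):=Q(S(z),\hat\theta(s))$. Let $(s',z)=T_t(s,z)$ and consider the affine function
$$\Delta(\cdot):=Q(\cdot,\hat\theta(s'))-Q(\cdot,\hat\theta(s)).$$
The definition of the M-step gives $\Delta(s)\le0\le\Delta(s')$. Since $\Delta(s')=(1-\gamma_t)\Delta(s)+\gamma_t\Delta(S(z))$, we get $\Delta(S(z))\ge0$. In other words, $\ell(s',z)\ge\ell(s,z)$.

For fixed $z$, the map $s\mapsto s'$ is injective from $\mathcal S$ into $\mathcal S$, with Jacobian $(1-\gamma_t)^d$. Hence
$$\int_{\mathcal S}g(s',z)e^{\ell(s,z)}ds\le\int_{\mathcal S}g(s',z)e^{\ell(s',z)}ds\le(1-\gamma_t)^{-d}\int_{\mathcal S}g(s,z)e^{\ell(s,z)}ds.$$
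Integrating over $z$ proves the first claim. The sampling step preserves $\mu$, and $(s_{t+1},z_{t+1})=T_t(s_t,z_{t+1})$. The second claim follows by induction. ∎

### B.3 Proof of Proposition 3

By Prop. 2 and Markov's inequality,
$$\mathbb P\big(\log N(s_t)>\Lambda_t/\varepsilon\big)\le\frac{\mu(N^\varepsilon)}{(t+2)^3},\qquad\mathbb P\big(\log m_t(s_t,z_{t+1})>\Lambda_t\big)\le\frac1{(t+2)^3}.$$
By the Borel-Cantelli lemma, almost surely for all large $t$,
$$J^*-J(s_t)\le\log N(s_t)\le\Lambda_t/\varepsilon,\qquad\log m_t(s_t,z_{t+1})\le\Lambda_t.\tag{2}$$

Fix $j$ and an interval $I\subset[2^j,2^{j+1})$. Put $n=2^{j+1}$, $\Lambda=\Lambda_n$ and $\bar\rho=\rho(\Lambda/\varepsilon)$. For $t\in I$, define
$$l_t(s,z):=\min\{\log m_t(s,z),\Lambda\}\,\mathbf 1\{s\in\mathcal K_{\Lambda/\varepsilon}\},\qquad c_t:=\frac{\gamma_t}{\gamma_{2^j}(\Lambda+2)},\qquad w_t:=e^{\bar\rho c_tl_t/2}.$$
For $t\notin I$, let $w_t:=1$. Consider the operators
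$$(K_tg)(s,z):=\int P_s(z,dz')\,w_t(s,z')\,g(T_t(s,z')).$$
For every $s$, the map $f\mapsto P_s(w_t(s,\cdot)f)$ is a contraction of $L^2(q_s)$. When $t\in I$ and $s\in\mathcal K_{\Lambda/\varepsilon}$, this is Lemma 1 below. Otherwise $w_t(s,\cdot)=1$, and it follows from Jensen's inequality. Integrating over $s$ and using Prop. 2,
$$\mu\big((K_tg)^2\big)\le\mu(g^2\circ T_t)\le(1-\gamma_t)^{-d}\mu(g^2).$$
By the Markov property and the Cauchy-Schwarz inequality,
$$\mathbb E\prod_{t<n}w_t(s_t,z_{t+1})=\mu(K_0K_1\cdots K_{n-1}1)\le e^{A_n/2}.$$
The event $\sum_{t\in I}\gamma_tl_t(s_t,z_{t+1})>\delta_j$ is the event that this product exceeds $e^\Lambda$. Its probability is at most $e^{A_n/2-\Lambda}\le8^{-j}$. There are at most $4^j$ intervals for each $j$, so almost surely only finitely many of these events occur. Finally, (2) shows that $l_t=\log m_t$ along the trajectory for all large $j$. ∎

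### B.4 Helper Lemma

**Lemma 1.** *Let $P$ leave $q$ invariant and satisfy $\operatorname{Var}_q(Pf)\le(1-\bar\rho)\operatorname{Var}_q(f)$ on $L^2(q)$. Let $\Lambda\ge0$, let $l\le\Lambda$ satisfy $q(e^l)\le1$, and let $0<c\le1/(\Lambda+2)$. Then $\|P(e^{\bar\rho cl/2}g)\|_{L^2(q)}\le\|g\|_{L^2(q)}$ for all $g\in L^2(q)$.*

*Proof.* We first show that
$$\frac1{1-cl}=1+c\Big(l+\frac{l^2}{1/c-l}\Big)\le1+c(e^l-1).\tag{3}$$
For $0\le l\le\Lambda$, we have $1/c-l\ge2$, and $l+l^2/2\le e^l-1$. For $l=-x<0$, we have $1/c-l\ge2+x$, so it suffices that $(2+x)e^{-x}\ge2-x$. The two sides agree at $x=0$, and their difference has derivative $1-(1+x)e^{-x}\ge0$. This proves (3), and hence $q(1/(1-cl))\le1$.

Let $f=e^{\bar\rho cl/2}g$. By the Cauchy-Schwarz inequality, $q(f)^2\le q(f^2(1-cl))$. Therefore
$$q((Pf)^2)\le(1-\bar\rho)q(f^2)+\bar\rho\,q(f)^2\le q\big(f^2(1-\bar\rho cl)\big)\le q(f^2e^{-\bar\rho cl})=q(g^2).\qquad∎$$

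## C Proofs for Sec. 4

### C.1 Proof of Proposition 4

The measure $\mu$ is equivalent to $\mathrm{Lebesgue}\otimes\nu$, so it suffices to consider $(s_0,z_0)\sim\mu$. In every case of the proposition, $a>\frac12$. Let $k_t=1/\gamma_t-1$, and let $m_t$ be the function from Prop. 1 for $\gamma=\gamma_t$. Write
$$\mathcal L_t=\mathcal L(s_t),\qquad V_t=v_{k_t}(s_t),\qquad\xi_t=\log m_t(s_t,z_{t+1}),$$
and define the potential
$$U_t:=F(s_t)-\gamma_tV_t+\tfrac12\gamma_t\mathcal L_t.$$

**Drift of the potential.** By Lemma 2 below and Prop. 3, almost surely for all large $t$,
$$V_t\ge-C\Lambda_t-d\mathcal L_t.\tag{4}$$
Since $v_{k_t}(s_{t+1})\ge V_{t+1}$, Prop. 1 gives
$$U_{t+1}-U_t\ge\tfrac12\gamma_t\mathcal L_t+\tfrac12\gamma_{t+1}\mathcal L_{t+1}-\gamma_t\xi_t-2d\gamma_t^2+(\gamma_t-\gamma_{t+1})V_{t+1}.$$
For large $t$, we have $d(\gamma_t-\gamma_{t+1})\le\gamma_{t+1}/2$. Using (4),
$$U_{t+1}-U_t\ge\tfrac12\gamma_t\mathcal L_t-\gamma_t\xi_t-e_t,\qquad e_t:=2d\gamma_t^2+C(\gamma_t-\gamma_{t+1})\Lambda_{t+1}.\tag{5}$$
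Since $\Lambda_t=O(t^{1-a}+\log t)$ and $a>\frac12$, we have $\sum_te_t<\infty$ and $\gamma_t\Lambda_t\to0$. Using (4) and $F=J-\mathcal L$, for large $t$,
$$U_t\le J(s_t)-\big(1-(d+\tfrac12)\gamma_t\big)\mathcal L_t+C\gamma_t\Lambda_t\le J(s_t)+o(1).\tag{6}$$
We now sum (5), split the sum into dyadic blocks and apply Prop. 3. For all large $n$ and all $T>n$,
$$U_T-U_n\ge\frac12\sum_{t=n}^{T-1}\gamma_t\mathcal L_t-\sum_{j=\lfloor\log_2n\rfloor}^{\lfloor\log_2T\rfloor}\delta_j-\sum_{t\ge n}e_t.\tag{7}$$

**Part (a).** Under (R1), $\Lambda_t=O(t^{1-a})$, and so
$$\delta_j=O\big(2^{j[(2+r)(1-a)-a]}\big).\tag{8}$$
The exponent is negative because $r<\frac1{1-a}-3$. Under (R2), $\Lambda_t=(d\bar\gamma+3)\log t+O(1)$, and so $\delta_j=O(j^2\,2^{-j[1-\beta(d\bar\gamma+3)/\varepsilon]})$. In both cases, $\sum_j\delta_j<\infty$.

By (6), $U_t$ is bounded above. By (7), it is bounded below, $\liminf U_t\ge\limsup U_t$, and $\sum_t\gamma_t\mathcal L_t<\infty$. Thus $U_t$ has a finite limit, and (6) gives $\liminf J(s_t)\ge\lim U_t>-\infty$.

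**Part (b).** By part (a), the trajectory lies in $\mathcal K_u$ for some integer $u$. There are countably many integers, so we fix $u$ and work on this event.

By (A3), there is $\delta>0$ such that $B$, $\nabla B$ and $\nabla^2B$ are bounded on the $\delta$-neighbourhood of $\eta(\mathcal K_u)$. Hence $h$ is bounded and uniformly continuous on $\mathcal K_u$. For $s\in\mathcal K_u$,
$$\mathcal L(s)=\sup_x\{\langle x,s\rangle-B(\eta(s)+x)+B(\eta(s))\}\ge\sup_{\|x\|<\delta}\{-\langle x,h(s)\rangle-C\|x\|^2\}\ge c\|h(s)\|^2.$$
It follows that $\sum_t\gamma_t\|h(s_t)\|^2<\infty$.

The bound on $B$ also gives $\delta'>0$ such that $q_s(e^{\delta'\|S\|})\le C$ on $\mathcal K_u$. We apply Prop. 3 to the function that equals $e^{\delta'\|S(z)\|}/C$ for $s\in\mathcal K_u$, and equals $1$ otherwise. Since $\mathcal K_u$ is bounded, we obtain, uniformly in $T>n$ as $n\to\infty$,
$$\|s_T-s_n\|\le\sum_{t=n}^{T-1}\gamma_t\big(\|S(z_{t+1})\|+\|s_t\|\big)\le C\sum_{t=n}^{T-1}\gamma_t+o(1).\tag{9}$$

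Suppose that $\|h(s_n)\|\ge2\sigma>0$ for infinitely many $n$. By (9) and uniform continuity, there is $\tau>0$ such that, for all large such $n$, we have $\|h(s_T)\|\ge\sigma$ whenever $T\ge n$ and $\sum_{t=n}^{T-1}\gamma_t\le\tau$. Since $\sum_t\gamma_t=\infty$, this gives $\sum_{t\ge n}\gamma_t\|h(s_t)\|^2\ge\sigma^2\tau$ infinitely often, which is a contradiction. Thus $h(s_t)\to0$.

The points $\bar s_t:=\nabla B(\eta(s_t))$ lie in a compact subset of $\mathcal S$, and $s_t-\bar s_t\to0$. Hence $(s_t)$ also lies in a compact subset of $\mathcal S$. By continuity of $B^*$,
$$\mathcal L_t=B^*(s_t)-B^*(\bar s_t)-\langle\eta(s_t),s_t-\bar s_t\rangle\to0.$$
Moreover, $V_t\le v_1(s_t)\le C$, so (4) gives $\gamma_tV_t\to0$. Therefore $J(s_t)-U_t\to0$, and $J(s_t)$ converges. Finally, any limit point of $(s_t)$ lies in a level set that contains $\mathcal K_u$. Since $h$ is continuous on that set, the limit point is a zero of $h$.

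**Part (c).** If $r<\frac1{1-a}-2$, the exponent in (8) is smaller than $1-a$. Then (6) and (7) give $\sum_{t<T}\gamma_t\mathcal L_t=o(T^{1-a})$. ∎

### C.2 Proof of Proposition 5

In this model, $\nu=\mathcal N(0,1)$, $S(z)=z$, $\phi(\theta)=\theta/2$ and $\psi(\theta)=\theta^2/4$. Hence
$$\hat\theta(s)=s,\qquad G(s)=s^2/4,\qquad J(s)=-s^2/8,\qquad q_s=\mathcal N(s/2,1).$$
Assumption (A3) holds, and (A1) holds for every $\varepsilon<1$.

**The kernels.** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$. Let $\kappa=0$ if $a<1$, and $\kappa=12/\bar\gamma$ if $a=1$. Define
$$w_s=\tfrac14e^{-8s^2},\quad p_s=\tfrac14e^{-\kappa s^2},\quad\rho_s=\rho(s^2/8),\quad f_s(z)=\chi\Big(\frac{z-s}{w_s}\Big),\quad g_s(z)=\chi(z-3s).$$
We have $q_s(f_s)\le w_s$ and
$$q_s(g_s)\ge(2\pi)^{-1/2}e^{-(5|s|+1)^2/8}\ge\tfrac14e^{-7s^2}.$$
Thus $q_s(f_s)/q_s(g_s)\le e^{-s^2}$. From $z$, the kernel $P_s$ makes one of four moves.

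- *Refresh*: with probability $\rho_s$, draw from $q_s$.
- *Launch*: with probability $p_sf_s(z)$, draw from the law proportional to $g_sq_s$.
- *Return*: with probability $p_sg_s(z)\,q_s(f_s)/q_s(g_s)$, draw from the law proportional to $f_sq_s$.
- *Hold*: otherwise, stay at $z$.

With respect to $q_s(dz')$, the first three moves have total density
$$\rho_s+p_s\,\frac{f_s(z)g_s(z')+g_s(z)f_s(z')}{q_s(g_s)}.$$
This is symmetric in $(z,z')$ and smooth in $(s,z,z')$, so the kernels are reversible and smooth. The minorization $P_s(z,\cdot)\ge\rho_sq_s$ gives (A2), and uniform ergodicity over compact sets of parameters.

**Time scales.** Let $\Gamma(t)=\sum_{i<t}\gamma_i$. If $a<1$, set $n(\zeta)=\lceil C_0\zeta^{2/(1-a)}\rceil$ for a large constant $C_0$. If $a=1$, set $n(\zeta)=\lceil e^{(\kappa+1/2)\zeta^2}\rceil$. In these two cases, $\Gamma(t)$ equals $\bar\gamma t^{1-a}/(1-a)+O(1)$ and $\bar\gamma\log t+O(1)$, respectively. Substitution shows that, for some $\delta>0$ and all large $\zeta$:

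1. $\Gamma(\lfloor n(\zeta)/2\rfloor)-\Gamma(2n(\zeta/2))\ge9\zeta^2$ and $\Gamma(2n(\zeta))-\Gamma(n(\zeta))\ge1/\zeta$.
2. If $|s-\zeta|\le1$, then $n(\zeta)p_s\ge\zeta$ and $n(\zeta)p_se^{-s^2}\le\zeta^{-\delta}$.
3. If $s\ge\zeta/3$, then $n(\zeta)\rho_s\le\zeta^{-\delta}$.

Property 3 uses $r>\frac1{1-a}$ in the first case, and $\beta\ge72(\kappa+1)$ in the second.

Call time $t$ *good at height* $\zeta$ if $z_t=\zeta$, $(\zeta+1)/3<s_t\le\zeta$ and $t\le2n(\zeta/2)$. We claim that, for large $\zeta$, a good time at height $\zeta$ is followed by a good time at height at least $2\zeta$, except with conditional probability at most $6\zeta^{-\delta}$.

**Waiting for a launch.** While the chain holds, $s$ increases towards $\zeta$ and $g_s(\zeta)=0$, so no return is possible. By Property 3, a refresh occurs in this phase before time $n(\zeta)$ with probability at most $\zeta^{-\delta}$.

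If the chain holds until time $\lfloor n(\zeta)/2\rfloor$, then Property 1 gives $\zeta-s\le\zeta e^{-9\zeta^2}\le w_s/2$ from that time on. Hence $f_s(\zeta)=1$, and by Property 2 each further step is a launch with probability at least $\zeta/n(\zeta)$. The probability of holding until time $n(\zeta)$ is therefore at most $e^{-\zeta/2}$.

**After the launch.** A launch occurs at some $\tilde s\in[\zeta-\frac14,\zeta]$, and moves the chain to some $\zeta'\in[3\tilde s-1,3\tilde s+1]$. In particular, $\zeta'\ge2\zeta$.

While the chain then holds and $s\le(\zeta'+1)/3$, we have $s\in[\tilde s,\tilde s+\frac23]$. Thus $|s-\zeta|\le1$ and $\zeta'-s\ge\zeta$. No launch is possible, and each step increases $s$ by at least $\gamma_t\zeta$. By Property 1, $s$ exceeds $(\zeta'+1)/3$ by time $2n(\zeta)\le2n(\zeta'/2)$, which gives a good time at height $\zeta'$. By Properties 2 and 3, a refresh or return interrupts this phase with probability at most $4\zeta^{-\delta}$. This proves the claim.

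If $z_0>\zeta_0$ and $z_0/2<s_0<z_0$, then time $0$ is good. The total failure probability is at most $6\zeta_0^{-\delta}\sum_{i\ge0}2^{-i\delta}$, which is below $\frac12$ for large $\zeta_0$. When no failure occurs, $\theta_t=s_t$ is non-decreasing and unbounded. ∎

### C.3 Helper Lemma

**Lemma 2.** *If $J^*<\infty$, then for all $s\in\mathcal S$ and $k\ge1$,*
$$v_k(s)\ge-C-d\log k-d\log N(s)-d\mathcal L(s).$$

*Proof.* Fix a closed ball $\mathcal B\subset\operatorname{int}\operatorname{dom}B$. Since $B^*=G-J+\mathcal L$ and $N\ge1$, there is $C\ge1$ such that $D_s\le H:=CN(s)(1+\mathcal L(s))$ on $\mathcal B$. Let $\hat x$ minimize $D_s$. By convexity, $D_s\le1/k$ on the set $\hat x+(\mathcal B-\hat x)/(kH)$. Integrating over this set gives
$$v_k(s)\ge-1+\log\operatorname{vol}(\mathcal B)-d\log(kH).$$
The claim follows from $\log(1+\mathcal L)\le\mathcal L$. ∎

## D Proofs for Sec. 5

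We use the following tensorization fact. If several invariant kernels each contract variance by the factor $1-\bar\rho$, then so does their product. Indeed, each kernel acts as the identity on constants, and has norm at most $\sqrt{1-\bar\rho}$ on the invariant subspace of mean-zero functions. The product $L^2$ space is the orthogonal sum of the tensor products of these subspaces.

### D.1 Proof of Proposition 6

The algorithm with $R$ chains is Algorithm 1 for the model with base measure $\nu^{\otimes R}$, statistic $\frac1R\sum_{i=1}^RS(z^i)$, and functions $R\phi$ and $R\psi$. Its log-partition function is $RB(\cdot/R)$, whose conjugate is $RB^*$. Hence $\mathcal S$, $\hat\theta$ and $h$ are unchanged, the functions $J$, $G$ and $\mathcal L$ are multiplied by $R$, and (A3) is preserved. By tensorization, (A2) holds for this model with the function $u\mapsto\rho(u/R)\ge c_0e^{-\beta u/R}$.

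Take $\varepsilon=\frac12$. Since $R\ge\kappa$, the function $N$ of the new model is at most $Ce^{R(J^*-J(s))}$. The integrand in (A1) is therefore at most
$$Ce^{-R(J^*-J(s))/2}\le C(1+\|s\|)^{-R/(2\kappa)}.$$
This is integrable because $R>2\kappa d$. Condition (R2) holds because $R>2\beta(d\bar\gamma+3)$. Prop. 4 now applies. ∎

### D.2 Proof of Proposition 7

We rescale so that $g_i\le1$, and take $\nu(dz)=\prod_ig_i(z_i)\,dz$. A non-zero polynomial vanishes only on a null set, so $\mathcal S$ is non-empty. Every $s=(s^{(1)},s^{(2)})$ in its closure satisfies $s^{(2)}\succeq s^{(1)}s^{(1)\mathsf T}/n$. The M-step is
$$\alpha=\frac{s^{(1)}}{n+\lambda},\qquad\Omega=\frac1{n+b}\Big(\Psi+s^{(2)}-\frac{s^{(1)}s^{(1)\mathsf T}}{n+\lambda}\Big)\succeq\frac1{n+b}\Big(\Psi+\frac{\lambda\,s^{(2)}}{n+\lambda}\Big).$$
Let $W:=(\det\Omega)^{1/2}$. The two matrix inequalities imply
$$\|\Omega^{-1}\|\le C,\qquad\alpha^{\mathsf T}\Omega^{-1}\alpha\le C,\qquad1+\|s\|\le CW^2.\tag{10}$$
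Substituting the M-step gives $G(s)=-(n+b)\log W+\text{const}$. Hence $|G(s)|\le CW^2$.

Let $\pi_i:=\int g_i\,d\mathcal N(\alpha,\Omega)$. By (10), the density of $\mathcal N(\alpha,\Omega)$ at $x$ lies between $cW^{-1}e^{-C\|x\|^2}$ and $W^{-1}$. Thus $c/W\le\pi_i\le1$ for every $i$, and $\pi_i\le C/W$ when $g_i$ is integrable. The prior is at most $W^{-b}$, so $e^{J(s)}\le CW^{-(b+n_0)}$. Therefore $J^*<\infty$ and
$$W\le Ce^{(J^*-J(s))/(b+n_0)}.\tag{11}$$
By (10) and (11), the growth condition of Prop. 6 holds with $\kappa=2/(b+n_0)$, and the level sets are bounded. The map $\eta(s)=(\Omega^{-1}\alpha,-\frac12\Omega^{-1})$ is continuous on the closure of $\mathcal S$. Its second component is negative definite, so it takes values in $\operatorname{int}\operatorname{dom}B$. This proves (A3).

It remains to bound the gap, for which we use the standard minorization for independence samplers [15]. The update of $z_i$ accepts a proposal $z_i'$ with probability $\min\{1,g_i(z_i')/g_i(z_i)\}\ge g_i(z_i')$. Its kernel therefore dominates $\pi_i$ times the posterior of $z_i$, and contracts variance by the factor $1-\pi_i$. By tensorization, the joint update contracts variance by the factor $1-c/W$. Further invariant moves cannot increase the variance. By (11), (A2) holds with $\beta=1/(b+n_0)$. Substituting these values of $\kappa$ and $\beta$ into Prop. 6 completes the proof. ∎
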